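# The Gain–Efficiency Frontier of Multivariate Tie-breaker Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving a treatment to those who benefit most makes its effect harder to estimate. Morrison and Owen computed this tradeoff for tie-breaker designs with Gaussian covariates. They found that a randomized controlled trial (RCT) has 7.57 times the information determinant of a regression discontinuity design (RDD), in every dimension. We determine the tradeoff for every log-concave covariate distribution, as the dimension grows, for all but a vanishing fraction of linear running variables. The ratio 7.57 is multiplied by $e^{2b/\pi}$, where $b$ is Mardia's skewness per covariate, and its sharp range is from 7.57 to 96.6. When half of the subjects are treated, we find the least loss of information at each level of gain over all assignment rules. The usual three-level tie-breaker is optimal among rules based on the running variable. The overall optimum is a three-level tie-breaker in an explicit quadratic score, and it can be several times as efficient. We also give a dimension-free bound for every assignment rule, and show that the formulas describe realized experiments.

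## 1 Introduction

A scholarship fund or an intensive care unit usually ranks its candidates and serves the highest ranked first. If it also wants to learn who benefits, this policy has a statistical cost, because the treated and untreated groups differ systematically. A tie-breaker design (TBD) reduces the cost by randomizing the middle of the ranking. The planner then needs to know how much information each unit of immediate benefit costs, and whether another rule would deliver that benefit more cheaply.

Morrison and Owen (2024) study this problem with $d$ covariates and a linear regression in each arm. For Gaussian covariates, their formulas say that a symmetric TBD with standardized gain $g$ has $(1-g^2)^2$ times the information determinant of an RCT. The RDD has $g^2=2/\pi$, which gives the ratio 7.57. Their calculation depends on central symmetry, which makes the two arms differ in only two directions. Covariates such as income or length of stay are skewed, and then the arms can differ in every direction.

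We solve the problem in high dimensions without symmetry. Skewness has a vanishing effect on any one contrast, but these effects accumulate to a constant factor in the determinant. Part of that factor, and sometimes all of it, can be avoided by changing the score used for assignment.

Section 2 gives notation. In Section 3, Theorem 1 bounds the cost of an arbitrary rule, and Theorem 2 evaluates the cost of every rule based on the running variable. Section 4 has our main result, Theorem 3, which gives the frontier over all rules. Section 5 treats finite samples. Section 6 gives a closed form for independent covariates, and Section 7 discusses the scope of the results.

### 1.1 Tie-breaker designs

Goldberger (1972) found the variance ratio 2.75 between an RDD and an RCT with one Gaussian covariate. Owen and Varian (2020) computed the tradeoff for the designs in between. Li and Owen (2023) solved the problem for one covariate with an arbitrary distribution. Kluger and Owen (2023) consider kernel regression.

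With several covariates, Morrison and Owen (2024) give formulas under central symmetry and a convex program for general data. Metelkina and Pronzato (2017) characterize optimal compromises between information and regret by an equivalence theorem, which describes the optimum implicitly. We know of no earlier formula for the frontier with many asymmetric covariates.

### 1.2 High-dimensional covariates

Most projections of a high-dimensional vector with concentrated norm are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984). Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) prove related results for conditional moments. We borrow their device of comparing independent copies of the vector. Their approximations hold in the spectral norm. A determinant also depends on the trace and Frobenius norm of the error, which do not vanish. In addition, we need nonlinear scores.

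We rely on recent inequalities of Letwin (2026) and Chen and Klartag (2026). Passing from the variance of quadratic forms to the stability of a reweighted covariance is standard in robust statistics (Diakonikolas and Kane, 2023). Our cumulant bound adapts an argument used for third moments by Eldan (2013). Dembo (1989) computed second moments of sample determinants with independent entries.

## 2 Setup

A subject has covariates $X\in\mathbb R^d$, treatment $Z\in\{-1,1\}$ and response
$$Y=\tilde X^\top\tilde\beta+Z\tilde X^\top\tilde\gamma+\varepsilon,\qquad \tilde X=(1,X^\top)^\top,\quad\tilde\gamma=(\gamma_0,\gamma^\top)^\top,$$
with homoscedastic noise. Determinant ratios are affine invariant, so we take $\mathbb EX=0$ and $\operatorname{Cov}X=I$. Except in Section 6, $X$ has a log-concave density. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and put
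$$\Xi=XX^\top-I,\qquad V=\tilde X\tilde X^\top-I,\qquad W=\operatorname{tr}V=|X|^2-d.$$

A *design* is a measurable function $q(x)=\mathbb E[Z\mid X=x]\in[-1,1]$. Its budget is $m=\mathbb Eq$, so $m=0$ treats half of the subjects. Define
$$\alpha(q)=\mathbb E[qX],\qquad B(q)=\mathbb E[q\,\Xi],\qquad H=\mathbb E[qV]=\begin{bmatrix}0&\alpha^\top\\ \alpha&B\end{bmatrix}.$$
The information matrix is $\begin{bmatrix}I&N\\N&I\end{bmatrix}$ with $N=mI+H$. Its determinant is the prospective D-criterion of Morrison and Owen. The *loss* of $q$ is the log of the ratio of this determinant for the RCT $q\equiv m$ to that for $q$:
$$L(q)=-\log\det\Bigl(I+\frac H{1+m}\Bigr)-\log\det\Bigl(I-\frac H{1-m}\Bigr).\tag{1}$$

The running variable is $r=\eta^\top X$, where the unit vector $\eta$ is the anticipated direction of $\gamma$. The *gain* of $q$ is $\mathbb E[qr]$.

Third and fourth moments enter through the linear maps
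$$T\theta=\mathbb E[(\theta^\top X)\,\Xi],\qquad \mathcal CM=\mathbb E[\langle M,\Xi\rangle\,\Xi],$$
defined for vectors $\theta$ and symmetric matrices $M$. We also use
$$b=\frac1d\sum_{i,j,k}(\mathbb EX_iX_jX_k)^2,\qquad \kappa=\frac{\mathbb E|X|^4-d(d+2)}d,\qquad \tau=\mathbb E[rW].$$
Here $b$ and $\kappa$ are the skewness and excess kurtosis of Mardia (1970), divided by $d$.

We use five known facts about standardized log-concave vectors. No constant depends on $d$ or on the distribution.

- **(F1)** $\operatorname{Var}(X^\top MX)\le8\|M\|^2$ for symmetric $M$ (Letwin, 2026, Theorem 1.2).
- **(F2)** $b\le4$, with equality for independent exponential coordinates (Chen and Klartag, 2026, Theorem 1.2).
- **(F3)** $\operatorname{Var}h(X)\le C\log d\;\mathbb E|\nabla h|^2$ for smooth $h$ and $d\ge2$ (Klartag, 2023).
- **(F4)** A polynomial $P$ of degree at most four has $\|P\|_{L^k}\le C_k\|P\|_{L^1}$. A nonzero affine $P$ has $\mathbb P(|P|\le\delta\|P\|_{L^2})\le C\delta$ (Carbery and Wright, 2001, Theorems 7 and 8).
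- **(F5)** Every $k$-dimensional marginal density is bounded by $C_k$ (Lovász and Vempala, 2007, Theorem 5.14).

By (F1) and Cauchy–Schwarz, $\mathbb EW^2\le8d$, and every real or complex $h(X)$ satisfies
$$|\mathbb E[hX]|^2\le\mathbb E|h|^2,\qquad\|\mathbb E[h\Xi]\|^2\le8\,\mathbb E|h|^2,\qquad\|\mathbb E[hV]\|^2\le10\,\mathbb E|h|^2.\tag{2}$$

In asymptotic statements, $d\to\infty$ along an arbitrary sequence of log-concave distributions, and $\eta$ is uniform on the sphere. Designs may depend on $\eta$, and $\mathbb E$ holds $\eta$ fixed. An $o_P(1)$ term is therefore small for all but a vanishing fraction of running variables.

## 3 Efficiency and D-optimality

### 3.1 Arbitrary designs

The asymptotic covariance of the estimate of $\tilde\gamma$ is proportional to $(I-N^2)^{-1}$. Let $\rho_0,\dots,\rho_d$ be the eigenvalues of $(1-m^2)(I-N^2)^{-1}$. They are the variance inflation factors relative to the RCT, and $L=\sum_j\log\rho_j$.

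**Theorem 1.** *For every $d$, every log-concave $X$ and every design with $|m|\le1-\epsilon$,*
$$\sum_{j=0}^d(\rho_j-1)^2\le C_\epsilon .$$
*If $m=0$, then $0\le L(q)\le C$ for a universal constant $C$.*

*Proof.* Let $P=\theta^\top\tilde X$ with $|\theta|=1$. By (F4), $\mathbb E[(1\pm q)P^2]\ge\delta^2(\epsilon-2C\delta)$. Taking $\delta=\epsilon/(4C)$ gives
$$I\pm N\succeq c_\epsilon I.\tag{3}$$
If $h_j$ are the eigenvalues of $H$, then $\rho_j=(1-m^2)/\{1-(m+h_j)^2\}$. By (3), $|\rho_j-1|\le C_\epsilon|h_j|$. When $m=0$, also $0\le\log\rho_j\le Ch_j^2$. Finally $\sum_jh_j^2\le10$ by (2). ∎

Thus randomization materially improves only a bounded number of orthogonal contrasts, however complicated the assignment rule.

Theorem 1 is a short consequence of (F1), and it is equivalent to (F1) up to constants. Indeed, let $Q=X^\top MX$ with $\|M\|=1$, and take $q=\operatorname{sign}(Q-\operatorname{med}Q)$. By (F4),
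$$L(q)\ge\|B\|^2\ge(\mathbb E|Q-\operatorname{med}Q|)^2\ge c\operatorname{Var}Q.$$

### 3.2 Designs based on the running variable

For measurable $f:\mathbb R\to[-1,1]$ and $G\sim\mathcal N(0,1)$, put
$$a_0=\mathbb Ef(G),\qquad a_1=\mathbb E[Gf(G)],\qquad a_2=\mathbb E[(G^2-1)f(G)].$$
With a single Gaussian covariate, the loss of $f$ is
$$L_1(f)=-\sum_\pm\log\Bigl(1\pm\frac{a_2}{1\pm a_0}-\frac{a_1^2}{(1\pm a_0)^2}\Bigr).$$

**Theorem 2.** *Fix $\epsilon>0$. Uniformly over measurable $f$ with $|a_0|\le1-\epsilon$, the design $f(r)$ has budget $a_0+o_P(1)$, gain $a_1+o_P(1)$ and loss*
$$L=L_1(f)+\frac{1+a_0^2}{(1-a_0^2)^2}\,b\,a_1^2+\frac{a_0}{1-a_0^2}\,(2\tau a_1+\kappa a_2)+o_P(1).\tag{4}$$

This theorem and the remaining ones are proved in Appendix A.

For the RDD that splits at the median, (4) gives
$$e^{L}=(1-2/\pi)^{-2}\,e^{2b/\pi}+o_P(1).$$
By (F2), the leading term lies between $(1-2/\pi)^{-2}\approx7.57$ and $(1-2/\pi)^{-2}e^{8/\pi}\approx96.6$. Centrally symmetric distributions attain the lower end and independent exponentials attain the upper end. Independent gamma covariates attain every value in between.

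Formula (4) depends on $f$ through the same three moments as the univariate problem. The results of Li and Owen (2023), which allow any continuous function of those moments, can therefore be used to optimize it at any budget.

## 4 Short-term Gain

We now treat half of the subjects. The median RDD has the largest gain, $\sqrt{2/\pi}+o_P(1)$, so we fix a target $0<g<\sqrt{2/\pi}$. A *three-level TBD* in a score treats a top fraction of subjects, withholds treatment from an equal bottom fraction, and tosses a fair coin for the rest.

When $a_0=0$ we have $L_1=-\log\{(1-a_1^2)^2-a_2^2\}$, which is least at $a_2=0$. By Theorem 2, the three-level TBD in $r$ is asymptotically optimal among all designs that depend only on $r$. These include all designs monotone in $r$. Its loss is
$$-2\log(1-g^2)+bg^2+o_P(1).\tag{5}$$

To describe the best unrestricted design, take $\lambda>0$ and $\omega\ge2$, and define
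$$A_\lambda=I-T^*(\mathcal C+\lambda)^{-1}T,\qquad \mu(\lambda,\omega)=\frac1d\operatorname{tr}\bigl\{A_\lambda(\lambda I+\omega A_\lambda)^{-1}\bigr\}.$$
The matrix $A_\lambda$ is a Schur complement of $\operatorname{Cov}(X,\Xi)+\operatorname{diag}(0,\lambda)$, so $0\prec A_\lambda\preceq I$. The associated score is
$$y=c^\top X-\langle M,\Xi\rangle,\qquad c=(\lambda I+\omega A_\lambda)^{-1}\eta,\qquad M=(\mathcal C+\lambda)^{-1}Tc.\tag{6}$$
It is the residual from a ridge regression of the linear score $c^\top X$ on the centered squares and products of the covariates. Finally, let
$$F(g)=\sup_{\lambda>0,\ \omega\ge2}\Bigl\{\frac{g^2}{\mu(\lambda,\omega)}-\frac{2\lambda}\pi+2\log\frac\omega2+2-\omega\Bigr\}.\tag{7}$$
This number depends only on the first four moments of $X$, and not on $\eta$.

**Theorem 3.** *Fix $0<g<\sqrt{2/\pi}$.*

*(a) The infimum of $L(q)$ over all designs with $m=0$ and gain at least $g$ is at least $F(g)-o_P(1)$.*

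*(b) There is a three-level TBD $q^*$ in a score of the form (6) with gain $g+o_P(1)$ and loss $F(g)+o_P(1)$.*

*Moreover,*
$$-2\log(1-g^2)\le F(g)\le-2\log(1-g^2)+bg^2.\tag{8}$$

The lower bound in (8) is the Gaussian curve of Morrison and Owen. If $b\to0$, their design is therefore asymptotically optimal among all assignment rules with this budget. In general, requiring monotonicity in $r$ costs a factor of at most $e^{4g^2}$ in the determinant. Section 6 shows that this bound is attained when $g^2\le1/\pi$.

## 5 Finite Samples

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, and let $\hat\Sigma=n^{-1}\sum_i\tilde X^{(i)}\tilde X^{(i)\top}$. An investigator who has seen these covariates may choose any $\mathbf q\in[-1,1]^n$. Up to an additive constant, the objective in the convex program of Morrison and Owen is
$$L_n(\mathbf q)=-\log\det(I-\hat N^2),\qquad \hat N=\hat\Sigma^{-1/2}\Bigl(\frac1n\sum_iq_i\tilde X^{(i)}\tilde X^{(i)\top}\Bigr)\hat\Sigma^{-1/2}.$$
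Write $U$ for the realized regression matrix, $n_\pm$ for the arm sizes, $p=d+1$, and $(n)_p=n!/(n-p)!$.

**Theorem 4.** *(a) In the setting of Theorem 3, suppose that $n/d^2\to\infty$. The infimum of $L_n(\mathbf q)$, subject to $\sum_iq_i=0$ and $n^{-1}\sum_iq_ir_i\ge g$, is at least $F(g)-o_P(1)$. Treatments drawn independently from $q^*$ have sample gain $g+o_P(1)$ and $L_n=F(g)+o_P(1)$.*

*(b) Draw treatments independently from any design with $|m|\le1-\epsilon$. Given arm sizes $n_\pm>p$, the ratio*
$$\frac{\det(U^\top U)}{4^p(n_+)_p(n_-)_p\,e^{-L(q)}}$$
*has mean one and second moment at most $\prod_\pm(1-p/n_\pm)^{-J}$, where $J$ depends only on $\epsilon$.*

By (a), seeing the covariates in advance does not improve the frontier when $n\gg d^2$. By (b), as soon as $n\gg d$, the ratio of the realized determinants of an RCT and of $q$, with the same arm sizes, is $e^{L(q)}(1+o_P(1))$.

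## 6 Example: Independent Covariates

For independent covariates we need neither log-concavity nor a random $\eta$.

**Theorem 5.** *Let the coordinates of $X$ be IID from a fixed standardized distribution with a finite fourth moment, so that $b=(\mathbb EX_1^3)^2$ and $\kappa=\mathbb EX_1^4-3$. For every sequence of unit vectors with $\max_j|\eta_j|\to0$, Theorem 3 and the loss formula (5) hold with ordinary limits, ties in a score being broken at random. In this case*
$$F(g)=-2\log(1-g^2)+\Bigl(g\sqrt b-\sqrt{(\kappa+2-b)(2/\pi-g^2)}\Bigr)_+^2.\tag{9}$$

The optimal score is proportional to $\sum_j\eta_j\{X_j-t(X_j^2-1)\}$, where $t=\mathbb EX_1^3/(\kappa+2+\lambda)$. Below a critical gain it removes the whole cost of skewness.

For exponential covariates, $b=4$ and $\kappa=6$, and the critical gain is $1/\sqrt\pi$, or 71% of the maximum. The table gives the limiting ratios $e^L$ from (5) and (9).

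| Gain, as a share of the maximum | 50% | 70% | 90% | 99% |
|---|---|---|---|---|
| Gaussian covariates | 1.41 | 2.11 | 4.26 | 7.07 |
| Exponential covariates, TBD in $r$ | 2.67 | 7.36 | 33.5 | 85.8 |
| Exponential covariates, optimal design | 1.41 | 2.11 | 7.38 | 44.3 |

For binary covariates, $\kappa+2=b$. The usual TBD is then optimal, and the cost of skewness cannot be avoided.

## 7 Discussion

The three-level tie-breaker remains optimal well beyond the Gaussian case, provided that it is applied to the right score. That score need not be monotone in $r$. A planner who finds this unacceptable can read the cost of monotonicity from the difference between (5) and (7).

The skewness factor is a product of many inflation factors, each close to one. It matters for joint inference about effect modifiers, which is what D-optimality measures, and much less for a single coefficient.

Theorems 2 and 3 are limits for most directions $\eta$. Some directions must be excluded, since $r$ could be a single non-Gaussian coordinate. We have not found the best constant in Theorem 1, which covers every direction. We have also not found the unrestricted frontier for unequal arms. There the loss contains the term $2m\,\mathbb E[qW]/(1-m^2)$, which rules based on $|X|$ can make of order $\sqrt d$.

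## Appendix A: Proofs

We write $\eta=\xi/|\xi|$ with $\xi\sim\mathcal N(0,I/d)$, so that $|\xi|=1+o_P(1)$. For symmetric $M$,
$$\mathbb E_\xi\,\xi^\top M\xi=\operatorname{tr}M/d,\qquad\operatorname{Var}_\xi(\xi^\top M\xi)=2\|M\|^2/d^2.\tag{10}$$
We begin with three lemmas.

**Lemma 1.** *(a) If $H=\begin{bmatrix}0&\alpha^\top\\\alpha&B\end{bmatrix}$ is symmetric and $\|H\|_{\rm op}<1$, then*
$$-\log\det(I-H^2)\ge-2\log(1-|\alpha|^2)+\|B\|^2.$$

*(b) Let $A,E$ be symmetric, with $\operatorname{rank}A\le2$, $cI\preceq I+A\preceq CI$, $\|E\|\le C$ and $\|E\|_{\rm op}\to0$. Then*
$$-\log\det(I+A+E)=-\log\det(I+A)-\operatorname{tr}E+\tfrac12\|E\|^2+o(1).$$

*Proof.* (a) The left side is $\sum_{k\ge1}\operatorname{tr}(H^{2k})/k$, and $\operatorname{tr}H^2=2|\alpha|^2+\|B\|^2$. We may assume $\alpha\ne0$. The compression of $H$ to the span of $(1,0)$ and $(0,\alpha)$ has determinant $-|\alpha|^2$. By interlacing, the extreme eigenvalues of $H$ have opposite signs, and their product has absolute value at least $|\alpha|^2$. Hence $\operatorname{tr}H^{2k}\ge2|\alpha|^{2k}$. Use this for $k\ge2$ and sum.

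(b) Let $\chi(x)=-\log(1+x)+x-x^2/2$, so that
$$-\log\det(I+M)=-\operatorname{tr}M+\|M\|^2/2+\operatorname{tr}\chi(M).$$
By Weyl's inequality, the ordered eigenvalues of $A+E$ and $A$ differ by at most $\|E\|_{\rm op}$. The at most two nonzero eigenvalues of $A$ therefore contribute $o(1)$ to $\operatorname{tr}\chi(A+E)-\operatorname{tr}\chi(A)$. The others contribute at most $\|E\|_{\rm op}\|A+E\|^2$ in absolute value, since $|\chi(x)|\le|x|^3$ near zero. Finally, $\langle A,E\rangle\to0$. ∎

**Lemma 2.** *Let $\Psi(X)\in\mathbb R^d$ have centered polynomial coordinates of degree at most two, with $\operatorname{Cov}\Psi\preceq CI$ and $\mathbb E|\Psi|^2=d$. Put $z=\xi^\top\Psi$ and*
$$D_t=e^{itz}-e^{-t^2/2}\{1+itz-t^2(z^2-1)/2\}.$$

*(a) If $\operatorname{Var}|\Psi|^2=o(d^2)$, then $\mathbb E_\xi\|\mathbb E[D_t\Phi]\|^2\to0$ for each $t$ and each $\Phi\in\{1,V\}$.*

*(b) If $\Psi=X$, then $\mathbb E_\xi\int\|\mathbb E[D_t\Phi]\|^2\,dt=O(d^{-1/2})$ for each $\Phi\in\{1,V,W\}$.*

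*Proof.* Let $s^2=|\Psi|^2/d$, and put
$$\delta=e^{-t^2s^2/2}-e^{-t^2/2},\qquad\delta_2=\delta+\tfrac12t^2e^{-t^2/2}(s^2-1).$$
Then $D_t=Q+R$, where
$$Q=\delta_2+it\delta z-\tfrac12t^2\delta(z^2-s^2),\qquad R=e^{itz}-e^{-t^2s^2/2}\{1+itz-\tfrac12t^2(z^2-s^2)\}.$$
With $s_0=\min(s,1)$, Taylor's theorem gives
$$|\delta|\le t^2|s^2-1|\,e^{-t^2s_0^2/2},\qquad|\delta_2|\le t^4(s^2-1)^2e^{-t^2s_0^2/2}.\tag{11}$$

We will need that, for fixed $k$, $\mathbb E(|X|/\sqrt d)^{-k}$ is bounded once $d>k$. To see this, take $\lfloor d/(k+1)\rfloor$ disjoint blocks of $k+1$ coordinates. By (F5), the norm of each block has a bounded moment of order $-k$. Now apply convexity of $x^{-k/2}$ to the average of the squared block norms. The same bound holds for $(X-X')/\sqrt2$, where primes denote an independent copy.

*The term $R$.* Given $X$, $R$ is the part of the Hermite expansion of $e^{itz}$ in $\xi$ that has degree at least three. With $u=\Psi^\top\Psi'/d$, orthogonality gives
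$$\mathbb E_\xi[R\overline{R'}]=e^{-t^2(s^2+s'^2)/2}\sum_{k\ge3}\frac{(t^2u)^k}{k!}.$$
The sum is at most $t^6|u|^3e^{t^2u_+}$ in absolute value. Also $(s^2+s'^2)/2-u_+\ge|\Psi-\Psi'|^2/(4d)$. Therefore
$$\mathbb E_\xi\|\mathbb E[R\Phi]\|^2\le t^6\,\mathbb E\Bigl[|\langle\Phi,\Phi'\rangle|\,|u|^3e^{-t^2|\Psi-\Psi'|^2/(4d)}\Bigr].\tag{12}$$
By (2), $\operatorname{Cov}V\preceq10$, so $\mathbb E\langle V,V'\rangle^2\le100(d+1)^2$. Thus $\|\langle\Phi,\Phi'\rangle\|_{L^2}\le Cd$ for all three choices of $\Phi$. Next, $\mathbb Eu^2=\|\operatorname{Cov}\Psi\|^2/d^2\le C/d$. Applying (F4) to $(X,X')$ gives $\|u\|_{L^k}\le C_kd^{-1/2}$. Hence (12) is $O(t^6d^{-1/2})$.

When $\Psi=X$, integrating (12) over $t$ produces the factor $C(|X-X'|/\sqrt d)^{-7}$. Hölder's inequality again gives $O(d^{-1/2})$.

*The term $Q$.* For $\Phi\in\{1,V\}$, inequality (2) gives
$$\mathbb E_\xi\|\mathbb E[Q\Phi]\|^2\le10\,\mathbb E[\delta_2^2+t^2\delta^2s^2+t^4\delta^2s^4].$$
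In case (a), (F4) shows that $s^2-1\to0$ in every $L^k$, so this tends to zero by (11). In case (b), $s^2-1=W/d$ has $L^k$ norms $O(d^{-1/2})$. By (11), Hölder's inequality and the negative moment bound, the integral over $t$ is $O(1/d)$.

For $\Phi=W$, use (2), (10) and $\|\mathbb E[hXX^\top]\|^2\le Cd\,\mathbb Eh^2$ to get
$$\mathbb E_\xi|\mathbb E[QW]|^2=(\mathbb E\delta_2W)^2+\frac{t^2}d|\mathbb E\delta WX|^2+\frac{t^4}{2d^2}\|\mathbb E\delta WXX^\top\|^2\le8d\,\mathbb E\delta_2^2+C\frac{t^2+t^4}d\,\mathbb E\delta^2W^2.$$
In the same way, the integral of the right side is $O(1/d)$. ∎

Let $K=\mathcal C-2$. It acts through the symmetric tensor of fourth cumulants,
$$K_{ijkl}=\mathbb EX_iX_jX_kX_l-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}.$$

**Lemma 3.** *(a) For every unit vector $\theta$, $\sum_{j,k,l}(\sum_i\theta_iK_{ijkl})^2\le C\log d$.*

*(b) If symmetric $d\times d$ matrices satisfy $\sum_{j=1}^dM_j^2\preceq C(\log d)I$, then $\|\sum_j\xi_jM_j\|_{\rm op}=o_P(1)$.*

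*Proof.* (a) Put $A_{jkl}=\sum_i\theta_iK_{ijkl}$ and $P(x)=\sum_{j,k,l}A_{jkl}(x_jx_kx_l-3\delta_{jk}x_l)$. Then $\mathbb E[(\theta^\top X)P]=\|A\|^2$ and $\partial_lP=3\langle A_{\cdot\cdot l},\Xi\rangle$. By Cauchy–Schwarz, (F3) and (F1),
$$\|A\|^4\le\operatorname{Var}P\le72C(\log d)\|A\|^2.$$

(b) Wick's formula and $\operatorname{tr}(M_jM_kM_jM_k)\le\operatorname{tr}(M_j^2M_k^2)$ give
$$\mathbb E_\xi\operatorname{tr}\Bigl(\sum_j\xi_jM_j\Bigr)^4\le\frac3{d^2}\operatorname{tr}\Bigl(\sum_jM_j^2\Bigr)^2\to0.\qquad∎$$

### Proof of Theorem 2

Let $z=\xi^\top X$, let $\varphi$ be the standard normal density, and take $\Phi\in\{1,V,W\}$. The function $t\mapsto\mathbb E[D_t\Phi]$ is the Fourier transform of the difference between the density of $\mathbb E[\Phi;\,z\in dx]$ and
$$\varphi(x)\bigl\{\mathbb E\Phi+x\,\mathbb E[z\Phi]+\tfrac12(x^2-1)\mathbb E[(z^2-1)\Phi]\bigr\}.$$
By Lemma 2(b) and Plancherel's theorem, this difference has $L^2$ norm $O_P(d^{-1/4})$. Its $L^1$ norm on $|x|\le d^{1/4}$ is therefore $O_P(d^{-1/8})$.

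The region $|x|>d^{1/4}$ is negligible. Indeed, $\|\mathbb E[h\Phi]\|^2\le10d\,\mathbb Eh^2$ for all $h$, while $\mathbb P(|z|>d^{1/4})=O_P(d^{-2})$ by (F4), and the Gaussian tail is smaller still. Hence, uniformly over $|f|\le1$,
$$\mathbb E[f(z)\Phi]=a_0\mathbb E\Phi+a_1\mathbb E[z\Phi]+\tfrac12a_2\mathbb E[(z^2-1)\Phi]+o_P(1),\tag{13}$$
with the error measured in Frobenius norm.

We now evaluate the coefficients. First, $\mathbb E[zX]=\xi$ and $\mathbb E[z\Xi]=T\xi$. By (2), $T^*T\preceq8I$, so (10) gives $\|T\xi\|^2=b+o_P(1)$. Symmetry of the third moments gives $\theta^\top\sum_j(Te_j)^2\theta=\|T\theta\|^2\le8$ for unit $\theta$. Thus $\|T\xi\|_{\rm op}=o_P(1)$ by Lemma 3(b). In particular,
$$\mathbb E[(z^2-1)X]=(T\xi)\xi=o_P(1).$$

Next, $\mathbb E[(z^2-1)\Xi]=2\xi\xi^\top+K(\xi\xi^\top)$. Since $\|K\|_{\rm op}\le6$, (10) and Lemma 3(a) give
$$\mathbb E_\xi\|K(\xi\xi^\top)\|^2=d^{-2}\Bigl(\|KI\|^2+2\sum_{i,j,k,l}K_{ijkl}^2\Bigr)\to0.$$

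Finally, $\mathbb E[zW]=|\xi|\tau$, which is $O_P(1)$ because $|\mathbb E[WX]|^2\le8d$. The matrix $\mathbb E[W\Xi]$ has trace $(\kappa+2)d$ and squared norm at most $64d$. So (10) gives
$$\mathbb E[(z^2-1)W]=\xi^\top\mathbb E[W\Xi]\,\xi=\kappa+2+o_P(1).$$

Apply (13) to $f(\cdot/|\xi|)$. Its coefficients differ from $a_0,a_1,a_2$ by $o_P(1)$, uniformly in $f$. For $q=f(r)$ we obtain $m=a_0+o_P(1)$ and $H=H_0+E$, where
$$H_0=\begin{bmatrix}0&a_1\eta^\top\\a_1\eta&a_2\eta\eta^\top\end{bmatrix},$$
$$\|E\|_{\rm op}=o_P(1),\qquad\|E\|^2=ba_1^2+o_P(1),\qquad\operatorname{tr}E=\tau a_1+\tfrac12\kappa a_2+o_P(1).$$
In particular, the gain is $a_1+o_P(1)$.

By (3), applied to one Gaussian covariate, $I\pm H_0/(1\pm a_0)$ is uniformly positive definite. We may therefore apply Lemma 1(b) to both terms of (1). This gives
$$L=L_1(f)+\frac{2a_0}{1-a_0^2}\operatorname{tr}E+\frac{1+a_0^2}{(1-a_0^2)^2}\|E\|^2+o_P(1),$$
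which is (4). ∎

### Proof of Theorem 3

*Step 1: the parameters.* Extend $\alpha(\cdot)$ and $B(\cdot)$ to centered square-integrable functions, and define the self-adjoint operator
$$Sh=\lambda h+\omega\,\alpha(h)^\top X+\langle B(h),\Xi\rangle.$$
By (2), $\lambda\preceq S\preceq\lambda+\omega+8$. The score (6) has $\alpha(y)=A_\lambda c$ and $B(y)=\lambda M$. It follows that $Sy=r$, that is,
$$r=\lambda y+\omega\,\alpha(y)^\top X+\langle B(y),\Xi\rangle.\tag{14}$$
Multiplying by $y$ and taking expectations gives
$$\mathbb E[yr]=\lambda\mathbb Ey^2+\omega|\alpha(y)|^2+\|B(y)\|^2.\tag{15}$$

Put $\Psi_j=S^{-1}X_j$, so that $y=\eta^\top\Psi$ and $\mu=d^{-1}\sum_j\mathbb E[X_j\Psi_j]$. Differentiating $S^{-1}$ gives
$$-\partial_\lambda\mu=\frac1d\sum_j\mathbb E\Psi_j^2=:\sigma^2,\qquad-\partial_\omega\mu=\frac1d\sum_j|\alpha(\Psi_j)|^2=:\nu.$$
By Cauchy–Schwarz and (2), $\sigma^2\ge\nu\ge\mu^2>0$. We also have
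$$\lambda+\omega\le1/\mu\le\lambda+\omega+b.\tag{16}$$
The first inequality uses $A_\lambda\preceq I$. The second is Cauchy–Schwarz, since $d^{-1}\sum_j\mathbb E[X_jSX_j]=\lambda+\omega+b$.

Let $\psi(\omega)=2\log(\omega/2)+2-\omega$. For $0\le x<1$,
$$-2\log(1-x)=\max_{\omega\ge2}\{\omega x+\psi(\omega)\},\quad\text{attained when }x=1-2/\omega.\tag{17}$$
Together, (16) and (17) prove (8).

Let $\Gamma(\lambda,\omega)$ be the expression in braces in (7). Fix $0<\epsilon<1$, and let $(\lambda,\omega)$ maximize $\Gamma$ over $\lambda\ge\epsilon$ and $\omega\ge2$. By (16) and $g^2<2/\pi$, a maximizer exists and lies in a compact set that does not depend on $d$. Constants below may depend on this set. Since $1/\mu$ increases with $\lambda$,
$$F(g)-\epsilon\le\Gamma(\lambda,\omega)\le F(g).\tag{18}$$

Put $a=g\sigma/\mu$. Then $\partial_\lambda\Gamma=a^2-2/\pi$ and $\partial_\omega\Gamma=g^2\nu/\mu^2+2/\omega-1$. The second derivative listed is positive at $\omega=2$, so the maximizer has $\omega>2$. The first-order conditions give
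$$g\le a\le\sqrt{2/\pi},\qquad\lambda(2/\pi-a^2)\le\epsilon,\qquad g^2\nu/\mu^2=1-2/\omega.\tag{19}$$

*Step 2: the score is asymptotically normal.* Write $\Psi_j=c_j^\top X-\langle M_j,\Xi\rangle$, as in (6) with $\eta=e_j$. The linear maps $e_j\mapsto c_j$ and $e_j\mapsto M_j$ have bounded operator norms, and
$$(\lambda+2)M_j=Tc_j-KM_j.$$
Let $\theta$ be a unit vector. Symmetry of the third moments gives
$$\sum_j|(Tc_j)\theta|^2=\sum_j|(T\theta)c_j|^2\le C\|T\theta\|^2\le C.$$
With $\Theta_i=(\theta e_i^\top+e_i\theta^\top)/2$, Lemma 3(a) gives
$$\sum_j|(KM_j)\theta|^2=\sum_{i,j}\langle M_j,K\Theta_i\rangle^2\le C\sum_i\|K\Theta_i\|^2\le C\log d.$$
Hence $\sum_jM_j^2\preceq C(\log d)I$.

Let $\Lambda$ be the matrix with rows $(M_jX)^\top$. Applying (F1) to the entries of $\Lambda\Lambda^\top$,
$$\mathbb E\|\Lambda\|_{\rm op}^4\le\sum_{j,k}\mathbb E(X^\top M_jM_kX)^2\le\sum_{j,k}\langle M_j,M_k\rangle^2+8\operatorname{tr}\Bigl(\sum_jM_j^2\Bigr)^2\le Cd\log^2d.$$
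The Jacobian of $\Psi$ has operator norm at most $C+2\|\Lambda\|_{\rm op}$, and $\mathbb E|\Psi|^4\le Cd^2$ by (F4). So (F3) and Cauchy–Schwarz give
$$\operatorname{Var}|\Psi|^2\le Cd^{3/2}\log^2d=o(d^2).$$

Lemma 2(a) now applies to $\Psi/\sigma$. Let $z=|\xi|y/\sigma$. Using that lemma, Lemma 3(b) and (10), we obtain three conclusions:

1. $\mathbb Ey^2=\sigma^2+o_P(1)$, $\ \mathbb E[yr]=\mu+o_P(1)$ and $|\alpha(y)|^2=\nu+o_P(1)$.
2. $\|B(y)\|_{\rm op}=o_P(1)$.
3. For each $t$, $\ \mathbb Ee^{itz}=e^{-t^2/2}+o_P(1)$ and $\|\mathbb E[\sin(tz)V]-te^{-t^2/2}\mathbb E[zV]\|=o_P(1)$.

In particular, the law of $z$ converges weakly to $\mathcal N(0,1)$, in probability. Its second moment is bounded, so $(\mathbb E|y|)^2/\mathbb Ey^2=2/\pi+o_P(1)$.

*Step 3: the lower bound.* Let $q$ have $m=0$ and gain at least $g$. Multiply (14) by $q$ and use $\mathbb E[qy]\le\mathbb E|y|$. Cauchy–Schwarz and (15) then give
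$$g^2\le\mathbb E[yr]\,\Bigl\{\lambda\frac{(\mathbb E|y|)^2}{\mathbb Ey^2}+\omega|\alpha(q)|^2+\|B(q)\|^2\Bigr\}.\tag{20}$$
By Lemma 1(a), (17), (20) and (18),
$$L(q)\ge\psi(\omega)+\omega|\alpha(q)|^2+\|B(q)\|^2\ge\Gamma(\lambda,\omega)-o_P(1)\ge F(g)-\epsilon-o_P(1).$$
The error term does not depend on $q$.

*Step 4: attainment.* By (19) there is a bounded $\Delta\ge0$ with $2\varphi(\Delta)=a$. Arguing along subsequences, we may assume that $\Delta$ converges, say to $\Delta_0$. Let $f(x)=\operatorname{sign}(x)\mathbf 1\{|x|>\Delta_0\}$, so that $\mathbb E[Gf(G)]=a+o(1)$.

Let $q^*$ be the three-level TBD in $y$ whose top and bottom fractions are $\mathbb P(G>\Delta)$. It has $m=0$, and weak convergence gives $\mathbb E(q^*-f(z))^2=o_P(1)$.

Finite linear combinations $\tilde f$ of the functions $\sin(tx)$ are dense among the odd functions in $L^2(\varphi)$. For each such $\tilde f$, conclusion 3 gives
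$$\mathbb E[\tilde f(z)V]=\mathbb E[G\tilde f(G)]\,\mathbb E[zV]+o_P(1).$$
Weak convergence also gives $\mathbb E(f-\tilde f)^2(z)=\mathbb E(f-\tilde f)^2(G)+o_P(1)$. Using (2) and letting $\tilde f\to f$, we find that, in Frobenius norm,
$$\mathbb E[q^*V]=a\,\mathbb E[zV]+o_P(1)=\frac g\mu\,\mathbb E[yV]+o_P(1).\tag{21}$$

Combine (21) with conclusions 1 and 2, (15) and (19). The gain of $q^*$ is $g+o_P(1)$, we have $\|B(q^*)\|_{\rm op}=o_P(1)$, and
$$|\alpha(q^*)|^2=1-\frac2\omega+o_P(1),\qquad\omega|\alpha(q^*)|^2+\|B(q^*)\|^2=\frac{g^2}\mu-\lambda a^2+o_P(1).$$
Apply Lemma 1(b) to both terms of (1), with $E=\pm\operatorname{diag}(0,B(q^*))$. The traces cancel. By the equality case of (17),
$$L(q^*)=-2\log(1-|\alpha(q^*)|^2)+\|B(q^*)\|^2+o_P(1)=\Gamma(\lambda,\omega)+\lambda(2/\pi-a^2)+o_P(1).$$
By (18) and (19), this is within $\epsilon+o_P(1)$ of $F(g)$. Letting $\epsilon\to0$ sufficiently slowly with $d$ proves both parts. ∎

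### Proof of Theorem 4

(a) Since $\mathbb E\|V\|^2\le10(d+1)^2$, we have $\|\hat\Sigma-I\|=o_P(1)$. The map $H\mapsto-\log\det(I-H^2)$ has gradient $2H(I-H^2)^{-1}$. It is therefore Lipschitz in Frobenius norm on each set $\{\|H\|\le C,\ \|H\|_{\rm op}\le1-c\}$, uniformly in $d$.

We need only consider feasible $\mathbf q$ with $L_n(\mathbf q)\le F(g)$. For these, $\hat N$ lies in such a set. Because $\sum_iq_i=0$, the matrix $H_n=n^{-1}\sum_iq_iV^{(i)}$ equals $\hat\Sigma^{1/2}\hat N\hat\Sigma^{1/2}$. Hence, uniformly,
$$L_n(\mathbf q)=-\log\det(I-H_n^2)+o_P(1).$$
Identity (14) holds at every sample point. Averaging it against $q_i$ gives (20) with the blocks of $H_n$ in place of $\alpha(q)$ and $B(q)$. The factor $\mathbb E|y|$ becomes $n^{-1}\sum_i|y_i|=\mathbb E|y|+o_P(1)$. The lower bound follows as in Step 3.

For independent draws from $q^*$,
$$\mathbb E\Bigl\|\frac1n\sum_iZ_i\tilde X^{(i)}\tilde X^{(i)\top}-\mathbb E[q^*V]\Bigr\|^2\le\frac{Cd^2}n\to0.$$
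The remaining claims follow from (3), the Lipschitz bound and Theorem 3(b).

(b) Let $S_\pm=\sum_{Z_i=\pm1}\tilde X^{(i)}\tilde X^{(i)\top}$, so that $\det(U^\top U)=4^p\det S_+\det S_-$. Given the treatments, the two arms are independent IID samples. Their second moment matrices are $\Sigma_\pm=(I\pm N)/(1\pm m)$, and $\det\Sigma_+\det\Sigma_-=e^{-L(q)}$.

Consider one arm, write $n$ for its size, and let $v_i=\Sigma_\pm^{-1/2}\tilde X^{(i)}$. The covariate density in that arm is at most $2/\epsilon$ times the population density. By (3) and $\operatorname{Cov}V\preceq10$, there is an integer $J=J(\epsilon)$ such that every orthogonal projection $\Pi$ of rank $k$ satisfies
$$\mathbb E|\Pi v_i|^2=k,\qquad\mathbb E|\Pi v_i|^4\le k^2(1+J/k).$$

By Cauchy–Binet, $\det\sum_iv_iv_i^\top=\sum_{|\mathcal I|=p}w_{\mathcal I}$, where $w_{\mathcal I}$ is the squared determinant of the vectors indexed by $\mathcal I$. Write $w_{\mathcal I}$ as the product of the squared distances of each vector from the span of the earlier ones. This gives $\mathbb Ew_{\mathcal I}=p!$, so the sum has mean $(n)_p$.

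If $\mathcal I$ and $\mathcal I'$ share $p-l$ indices, list the shared ones first. The same argument gives
$$\mathbb E[w_{\mathcal I}w_{\mathcal I'}]\le(p!)^2\prod_{k=l+1}^p\Bigl(1+\frac Jk\Bigr)=(p!)^2\binom{p+J}J\Big/\binom{l+J}J.$$
The second moment of the sum, divided by $(n)_p^2$, is therefore at most
$$\frac{\binom{p+J}J}{\binom np}\sum_l\frac{\binom pl\binom{n-p}l}{\binom{l+J}J}=\frac{\binom{p+J}J}{\binom np\binom{n-p+J}J}\sum_l\binom p{p-l}\binom{n-p+J}{l+J}=\frac{\binom{n+J}J}{\binom{n-p+J}J},$$
by Vandermonde's identity. The last ratio is at most $(1-p/n)^{-J}$. Multiplying over the two arms completes the proof. ∎

### Proof of Theorem 5

Here (2) holds with $8$ replaced by $\max(2,\kappa+2)$ and $10$ adjusted accordingly. Steps 1, 3 and 4 of the proof of Theorem 3 use only (2), boundedness of $b$, and the three conclusions of Step 2. It suffices to check those conclusions with $z=y/\sigma$.

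The operator $S$ preserves the span of $X_j$ and $X_j^2-1$. Hence $z=\sum_j\eta_ju(X_j)$ for a standardized quadratic $u$ with bounded coefficients. Conclusion 1 is then exact. Conclusion 2 holds because $B(y)$ is a bounded multiple of $\operatorname{diag}(\eta)$.

For conclusion 3, any product of the factors $\mathbb Ee^{it\eta_lu(X_l)}$ that omits at most two of them is $e^{-t^2/2}+o(1)$. For $w=X_j$ or $w=X_j^2-1$, dominated convergence gives
$$\mathbb E[e^{it\eta_ju(X_j)}w]=it\eta_j\mathbb E[u(X_j)w]+o(|\eta_j|),$$
uniformly in $j$. So $\mathbb E[\sin(tz)w]=te^{-t^2/2}\mathbb E[zw]+o(|\eta_j|)$.

For $j\ne k$, the leading term of $\mathbb E[e^{itz}X_jX_k]$ is real. Thus $\mathbb E[\sin(tz)X_jX_k]=o(|\eta_j\eta_k|)$, while $\mathbb E[zX_jX_k]=0$. Summing the squared errors proves conclusion 3.

The same argument with $u(x)=x$, followed by the approximation in Step 4, gives $\mathbb E[qV]=g\,\mathbb E[rV]+o(1)$ for the three-level TBD in $r$. Since $\|T\eta\|^2=b$, Lemma 1(b) yields (5).

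Finally, $A_\lambda=\{1-b/(\kappa+2+\lambda)\}I$. With $v=\kappa+2-b\ge0$, this gives $1/\mu=\omega+\lambda+b\lambda/(v+\lambda)$. By (17),
$$F(g)=-2\log(1-g^2)+\sup_{\lambda>0}\Bigl\{\frac{bg^2\lambda}{v+\lambda}-\lambda\Bigl(\frac2\pi-g^2\Bigr)\Bigr\}.$$
The expression in braces is concave in $\lambda$. Its stationary point satisfies $v+\lambda=g\sqrt{bv/(2/\pi-g^2)}$. If that $\lambda$ is not positive, the supremum is approached as $\lambda\downarrow0$. Substituting gives (9) in both cases. ∎
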